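# Removing the Bias of Learning Automata for Smooth Stochastic Resource Allocation: How Fast Can They Forget?

Claude

*Autonomous unpublished manuscript*

**Abstract** Yazidi and Hammer solved the Stochastic Non-linear Fractional Equality Knapsack (NFEK) problem with an ergodic Learning Automaton (LA) whose long-run mean allocation becomes optimal as its step size and barrier tend to zero. We ask whether one fixed automaton can be *exactly* optimal in the mean while forgetting its initial state, and how quickly it can forget. We fix the number of materials and assume that the reward curves have Hölder smoothness $\alpha>1$, that their slopes are bounded away from zero, and that the optimum is bounded away from the boundary. We construct a time-invariant automaton, with unbounded memory, whose mean allocation after $t$ rounds is within $t^{-\alpha/2}(\ln t)^{O(1)}$ of the optimum from *every* initial state. We then prove that no automaton has such a guarantee of order $t^{-\alpha/2}(\ln t)^{\beta}$ with $\beta<\alpha-1$. Thus the exponent $\alpha/2$ is optimal and a logarithmic factor is unavoidable, although its exact power remains open. In particular, for curves with Lipschitz derivatives, no automaton attains from all states the $O(1/t)$ bias of a freshly started Robbins–Monro scheme.

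**Keywords** Learning Automata, Stochastic Non-linear Fractional Equality Knapsack, Resource Allocation, Bias, Lower Bounds.

## 1 Introduction

The Stochastic NFEK problem [6] asks how a unit capacity should be divided among $n\ge2$ materials whose marginal values $p_i$ are unknown decreasing functions:

$$\text{maximize } \sum_{i=1}^n\int_0^{x_i}p_i(u)\,du\qquad\text{subject to } \sum_{i=1}^n x_i=1,\quad x_i\ge0 .$$

In round $t=0,1,\dots$ the learner chooses an allocation $x(t)$, and a material $I(t)$ is drawn with probabilities $x(t)$. If $I(t)=i$, the learner sees a response $v(t)\in\{0,1\}$ with mean $p_i(x_i(t))$. By an *automaton* we mean any learner with a measurable state space and fixed, possibly randomized, rules for choosing the allocation and updating the state.

In applications such as web polling the environment changes without notice. The automaton then meets the new environment in whatever state the old one left it. This is why ergodic schemes are preferred to absorbing ones, and it calls for guarantees that hold from every state.

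Fix $\alpha>1$ and $L\ge4n$, and put $r=\lceil\alpha\rceil-1$. Let $\mathcal P$ be the class of environments $p=(p_1,\dots,p_n)$, with $p_i:[0,1]\to[0,1]$, such that:

1. The derivatives of $p_i$ of orders $1,\dots,r$ are bounded by $L$, and $p_i^{(r)}$ is Hölder with exponent $\alpha-r$ and constant $L$.
2. $p_i'\le-1/L$.
3. Every share of the optimal allocation $x^*=x^*(p)$ is at least $1/L$.

The optimum is then characterized by $p_1(x_1^*)=\dots=p_n(x_n^*)$. We measure an automaton by

$$\mathcal E(t)=\sup_{p\in\mathcal P}\ \sup_{z}\ \big|E^p_z\,x(t)-x^*(p)\big|, \tag{1}$$

where $z$ ranges over all initial states. The condition $\mathcal E(t)\to0$ says both that the mean allocation forgets the past uniformly and that it has no residual bias. This is the only sense in which we speak of forgetting. We show that it can be met, and we determine the best rate up to a power of the logarithm.

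## 2 Bias and Forgetting: State-of-the-Art

Granmo and Oommen [6] solved the Stochastic NFEK problem with a hierarchy of discretized automata. Continuous and two-timescale solutions followed [15, 16]. These schemes approach optimality as a resolution or a step size is sent to its limit.

The residual bias of constant-step methods has been studied in stochastic approximation. For smooth problems it is generically proportional to the step size, and extrapolation removes its leading term [4]. Recent work treats nondifferentiable dynamics [17] and two timescales [10]. These results concern particular recursions, and they reduce the bias without eliminating it. Decreasing steps [12] eliminate it, but the scheme reacts ever more slowly as it ages.

A second line of work concerns estimators that are started afresh. Multilevel randomization [3] gives nearly unbiased estimates of a minimizer from stochastic gradients [1]. Bernoulli factories simulate a *known* function of an unknown probability exactly [11]. For non-integer $\alpha$ their running time can have a tail of order $t^{-\alpha/2}$ when that function is $\alpha$-Hölder [7]. In our problem the curves are unknown, so the learner must also remember where to sample, and that memory may be obsolete.

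### 2.1 The CMLS Solution

The Continuous Multi-action Learning Automata Solution (CMLS) of Yazidi and Hammer [15] is a linear reward-inaction rule with step $\theta$ and an artificial barrier $x_{min}$ that prevents absorption. Their main theorem states that $\lim_{\theta\to0}\lim_{t\to\infty}Ex(t)=x^*$ as $x_{min}$ tends to zero. Their analysis requires a drift with a Lipschitz derivative, which corresponds to $\alpha=2$. We ask whether another automaton can dispense with the limits in $\theta$ and $x_{min}$, and at what cost in speed.

### 2.2 Contributions of this Paper

1. We construct the Unbiased Multilevel Learning Automaton (UMLA), which has $\mathcal E(t)=O(t^{-\alpha/2}(\ln t)^B)$ for a constant $B$. Its long-run mean squared error can be made smaller than any prescribed positive number (Theorem 1). It needs unbounded memory and knowledge of $n,\alpha,L$.
2. We prove that no automaton has $\mathcal E(t)=O(t^{-\alpha/2}(\ln t)^\beta)$ with $\beta<\alpha-1$ (Theorem 2). For $\alpha\le2$ a prescribed initial state permits the rate $t^{-\alpha/2}$, so there the logarithm is a price of forgetting.

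We know of no earlier bound of either kind. Several of our tools are borrowed: telescoping over levels [1, 3], quasi-interpolation [13], Fourier expansion of functionals [9], randomized exponential series [2], decoding a number from its phases [8], and cancelling errors with signed probabilities [14]. The demand for recovery from every state is that of self-stabilization [5].

### 2.3 Paper Organization

Section 3 presents and analyzes the UMLA. Section 4, which can be read independently, proves the lower bound. Section 5 concludes.

## 3 A UMLA Solution to Resource Allocation

We identify an allocation with its first $d=n-1$ coordinates. Let $\Delta_j$ be the set of allocations whose $n$ shares are all at least $1/(jL)$, and let $x^\circ$ be the uniform allocation. Put

$$G(x)=\big(p_i(x_i)-p_n(x_n)\big)_{i\le d}.$$

Then $G(x^*)=0$, and the Jacobian $G'$ is symmetric with eigenvalues at most $-1/L$. One round at $x\in\Delta_3$ gives a bounded vector with mean $G(x)$, namely

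$$\xi=\big(v\,1\{I=i\}/x_i-v\,1\{I=n\}/x_n\big)_{i\le d}. \tag{2}$$

In this section $C$ and $c$ denote positive constants depending only on $n,\alpha,L$.

### 3.1 The Need for a New Scheme

We first record what the classical method gives. It will also serve as a subroutine.

**Lemma 1** *Let $x(0)=x^\circ$, and let $x(t+1)$ be the projection of $x(t)+2L\xi(t)/(t+1)$ onto $\Delta_2$. Then $E|x(t)-x^*|^2\le C/t$. If $\alpha\le2$, then also $|Ex(t)-x^*|\le Ct^{-\alpha/2}$.*

*Proof* The mean squared error satisfies $e_{t+1}\le(1-4/(t+1))e_t+C/(t+1)^2$, which gives the first claim. For large $t$ the projection acts only when $|x(t)-x^*|\ge c$. This has probability at most $C/t$, and the displacement is at most $C/t$. For $\alpha\le2$ we have $|G(x)-G'(x^*)(x-x^*)|\le C|x-x^*|^\alpha$. Hence the norm of the bias satisfies $b_{t+1}\le(1-2/(t+1))b_t+Ct^{-1-\alpha/2}$ for large $t$. ∎

This scheme keeps its age in its state, and from a state of great age it hardly moves. Thus its $\mathcal E(t)$ does not tend to zero.

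Nor can we replace the mean in (1) by convergence in probability. Take $p,p'\in\mathcal P$ with different optima and values in $[1/8,7/8]$. Suppose that from every state, under $p'$, the allocation $x(t_0)$ is near $x^*(p')$ with probability at least $1/2$. Then under $p$, each $x(t)$ with $t\ge t_0$ is near $x^*(p')$ with probability at least $7^{-t_0}/2$. Such false alarms are unavoidable, so their effect on the mean must cancel exactly.

### 3.2 Overview of the UMLA Solution

An estimate built from $t$ observations fluctuates by about $t^{-1/2}$. If it is added to the allocation, an obsolete value leaves a bias of that size. In the UMLA, old observations only select *which finite differences of $G$ are measured with new observations*. A difference at scale $w$ has mean $O(w^\alpha)$ even if it was selected wrongly.

We expand $x^*$ as a series of such differences. The series can be sampled with bounded weights only when its terms fit together, so it must be cut off when they do not. We cancel the resulting bias by averaging over the selections with slightly signed probabilities.

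### 3.3 Details of the UMLA Solution

#### 3.3.1 Unbiased Evaluation of Smooth Functions

We say that a procedure has *scale* $T$ if the number $N$ of rounds or inputs it uses is fixed in advance by an internal random *seed*, and $EN^j=O(T^j)$ for each $j$. The implied constants may depend on $j$ and on fixed design parameters, but never on the level $k$ introduced below. By Minkowski's inequality, feeding a procedure of scale $m$ with independent runs of one of scale $T$ gives scale $mT$.

**Lemma 2** *Let $F$ be a smooth, compactly supported map between Euclidean spaces. Let $M\ge1$, and let $m\ge M^2$ be an integer. There is a statistic $F^\sharp$ of a seed and of inputs $\xi_1,\xi_2,\dots$ in the unit ball such that:*

*(a) It has scale $m$, and for a fixed seed it is affine in each input.*

*(b) For all inputs, $|F^\sharp-F(M\bar\xi)|\le C_FM^2/m$, where $\bar\xi$ is the average of the first $m$ inputs.*

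*(c) If the inputs are independent with common mean $q$, then $EF^\sharp=F(Mq)$.*

*The same seed, inputs and constant $C_F$ serve for all translates of $F$.*

*Proof* For a vector $\vartheta$ with $|\vartheta|\le1$, draw $J\ge2$ with $P(J=j)=2^{1-j}$. From distinct inputs form the block

$$1+\mathrm i\,\vartheta\cdot\xi+\frac{2^{J-1}}{J!}\prod_{l=1}^J(\mathrm i\,\vartheta\cdot\xi'_l).$$

It has mean $e^{\mathrm i\vartheta\cdot q}$ and lies within $\frac32|\vartheta|^2$ of $e^{\mathrm i\vartheta\cdot\xi}$.

Given $\omega$ and a positive integer $m'\ge M^2|\omega|^2$, let $U_\omega$ be the product of $m'$ independent blocks with $\vartheta=M\omega/m'$. Its mean is $e^{\mathrm iM\omega\cdot q}$. Its distance from the product of the corresponding exponentials is at most

$$(1+\tfrac32|\vartheta|^2)^{m'}-1\le4M^2|\omega|^2/m'.$$

In particular, $|U_\omega|\le5$.

Write $F(y)=\int\Phi(\omega)e^{\mathrm i\omega\cdot y}d\omega$, and put $R=\sqrt m/M$ and $\Lambda=\int|\Phi||\omega|^2$. For $|\omega|\le R$ take $m'=m$, with the same seed and inputs for all $\omega$, and with the first $m$ inputs in the linear terms. Also draw one $\omega'$ from the density $\varrho=|\Phi||\omega|^2/\Lambda$, and use $m'=\lceil M^2|\omega'|^2\rceil$ for it. Define

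$$F^\sharp=\mathrm{Re}\Big[\int_{|\omega|\le R}\Phi(\omega)U_\omega\,d\omega+1\{|\omega'|>R\}\frac{\Phi(\omega')}{\varrho(\omega')}U_{\omega'}\Big].$$

Property (c) is immediate. The error in (b) is at most $(4+1+5)\Lambda/R^2$, the three terms coming from the low frequencies, the tail of the Fourier integral, and the sampled frequency. Property (a) holds because $J$ and $\omega'$ have all moments. Finally, translation does not change $|\Phi|$. ∎

#### 3.3.2 An Expansion of the Optimum

Let $w_k=2^{-k}$. We use levels $k\ge k_0$, where $k_0$ is large. Fix a smooth, compactly supported $\varphi$ on $\mathbb R^d$ with $\sum_{j\in\mathbb Z^d}P(j)\varphi(x-j)=P(x)$ for all polynomials $P$ of degree at most $r$. One obtains it by convolving a local Lagrange interpolation kernel with a smooth kernel of integral one whose moments of orders $1,\dots,r$ vanish.

For a finitely supported matrix-valued measure $\mu$, write $\mu(G)=\sum_x\mu(\{x\})G(x)$ and $\|\mu\|=\sum_x|\mu(\{x\})|$. Put

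$$e_k(x)=\sum_j\varphi(x/w_k-j)\,\delta_{w_kj},\qquad G_k(x)=e_k(x)(G).$$

Taylor's theorem gives $|G_k-G|\le Cw_k^\alpha$ and $|G_k'-G'|\le Cw_k^{\alpha-1}$ on $\Delta_3$. Hence, for $k\ge k_0-1$,

$$\langle G_k'(x)u,u\rangle\le-|u|^2/(2L)\qquad(x\in\Delta_3). \tag{3}$$

The field $G_k$ points inward on a sphere of radius $Cw_k^\alpha$ about $x^*$. It therefore has a zero $X_k$ with $|X_k-x^*|\le Cw_k^\alpha\le w_k$. By (3), this is its only zero in $\Delta_3$. Define

$$S_k=\int_0^1G_{k-1}'\big(X_{k-1}+u(X_k-X_{k-1})\big)du,\qquad c_k=S_k^{-1}\big(e_{k-1}(X_k)-e_k(X_k)\big).$$

Fix an integer $Q\ge16$, depending only on $\varphi$, such that $c_k$ is supported in $x^*+w_k[-Q/4,Q/4]^d$.

Call a measure *null* if each of its entries annihilates the polynomials of degree at most $r$. If $\mu$ is null and supported in a cube of side $Qw_k$ inside $\Delta_3$, then Taylor's theorem gives

$$|\mu(G)|\le C\|\mu\|w_k^\alpha\qquad\text{for every }p\in\mathcal P. \tag{4}$$

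**Lemma 3** *Each $c_k$ is a null measure on $w_k\mathbb Z^d$ with $\|c_k\|\le C$. For a constant $C_0$ independent of $k_0$,*

$$x^*=X_{k_0}+\sum_{k>k_0}c_k(G),\qquad\Big\|\sum_{k_0<k\le K}c_k\Big\|\le C_0\quad\text{for all }K.$$

*Proof* The first statement follows from polynomial reproduction and (3). Since $G_{k-1}(X_k)=S_k(X_k-X_{k-1})$ and $G_k(X_k)=0$, we have $c_k(G)=X_k-X_{k-1}$. This gives the series.

A partial sum of the measures consists of two bounded end terms and the terms $S_{k+1}^{-1}e_k(X_{k+1})-S_k^{-1}e_k(X_k)$. The norm of such a term is at most

$$C\big(|S_{k+1}-S_k|+|X_{k+1}-X_k|/w_k\big)\le Cw_k^{\min(\alpha-1,1)},$$

as one sees by comparing both matrices with $G'(x^*)$. These bounds are summable because $\alpha>1$. ∎

#### 3.3.3 Learning One Level

The *table* of a measure on $w_k\mathbb Z^d$ lists, for each residue class modulo $Q$, the total mass of the points $w_kj$ with $j$ in that class. The *descriptor* of level $k$ is

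$$q_k=\Big(X_k,\ \big(e^{2\pi\mathrm iX_{k,l}/(Qw_k)}\big)_{l\le d},\ \text{table of }c_k\Big).$$

We call its three parts the position, the phases and the table. We regard it as a real vector, whose dimension $D$ does not depend on $k$.

**Lemma 4** *There is a procedure of scale $4^k$ whose output is bounded by $C$ and has mean exactly $q_k$.*

*Proof* Take a smooth $\chi$, supported in $[-2,2]^d$, with $\sum_{a\in2\mathbb Z^d}\chi(u-a)=1$. Put $\chi_a=\chi(X_k/w_k-a)$. We consider only those $a\in2\mathbb Z^d$ for which $w_ka$ is within $4w_k$ of $\Delta_2$ in the maximum norm. They include all $a$ with $\chi_a\neq0$.

*Local representation.* For a large constant $R$, let $y_a=(G(w_k(a+j))/w_k)_{|j|_\infty\le R}$. We claim that

$$\chi_a\,q_k=\mathcal R_{k,a}F(y_a). \tag{5}$$

Here $F$ is smooth, compactly supported and independent of $k,a,p$, and the $\mathcal R_{k,a}$ are known linear maps of bounded norm.

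For an arbitrary array $y$, define two fields on $[-6,6]^d$:

$$g_y(u)=\sum_jy_j\varphi(u-j),\qquad\tilde g_y(u)=\sum_jy_{2j}\varphi(u/2-j).$$

When $y=y_a$, these equal $G_k/w_k$ and $G_{k-1}/w_k$ at the point $w_k(a+u)$. Let $O$ be the set of $y$ for which each field has a zero in the open cube and a Jacobian with negative definite symmetric part on the closed cube. By the implicit function theorem, $O$ is open and the zeros $u(y)$ and $\tilde u(y)$ are smooth on it.

Let $S(y)$ be the average of $\tilde g_y'$ over the segment joining these zeros. With $u=u(y)$, let $F_0(y)$ be $\chi(u)$ times the vector consisting of $1$, $u$, the phases $e^{2\pi\mathrm iu_l/Q}$, and the table of

$$S(y)^{-1}\Big(\sum_j\varphi(u/2-j)\delta_{2j}-\sum_j\varphi(u-j)\delta_j\Big).$$

If $y_a\in O$, uniqueness of the zeros gives $u(y_a)=X_k/w_k-a$ and $S(y_a)=S_k$. Thus (5) holds with $F_0$ in place of $F$, where $\mathcal R_{k,a}$ restores the position, rotates the phases and shifts the table.

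If $\chi_a\ne0$, then $|y_a|\le C$, both fields satisfy (3), and both zeros lie in $[-5,5]^d$. These conditions define a compact subset of $O$. Let $F$ be $F_0$ times a smooth cutoff that equals one on this subset and has compact support in $O$. Then (5) holds when $\chi_a\ne0$, and both sides vanish otherwise.

*Sampling.* A *pilot* runs the scheme of Lemma 1 for $\lceil C4^k\rceil$ rounds, obtaining a point $\hat x$ that is within $w_k$ of $x^*$ with probability at least $1/2$. It returns a uniformly chosen $a\in2\mathbb Z^d$ with $|a-\hat x/w_k|_\infty\le4$. The probability $s_a$ that it returns $a$ is unknown, but $s_a\ge5^{-d}/2$ whenever $\chi_a\ne0$. Fix a smooth, compactly supported $\zeta$ with $\zeta(s)=1/s$ on $[5^{-d}/2,1]$.

Draw $a$ by a pilot. Estimate $F(y_a)$ by Lemma 2 from the observations (2), with $M=C/w_k$ and $m=\lceil M^2\rceil$. Independently, estimate $\zeta(s_a)$ by Lemma 2 with $M=m=1$, using as inputs the indicators that new pilots return $a$. Output $\zeta^\sharp\mathcal R_{k,a}F^\sharp$. This is bounded, has scale $4^k$, and has mean $\sum_as_a\zeta(s_a)\chi_aq_k=q_k$. ∎

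We next round the descriptor. Put $\varepsilon_k=2^{-k_0}k^{-2}$. The *labels* of level $k$ are a stop symbol $\varnothing$ and the points of $\varepsilon_k\mathbb Z^D$ in a fixed cube. The cube contains, with margin $2$, the ball that bounds the outputs in Lemma 4.

Convolve the hat function $(1-|u|)_+$ with a smooth even probability density on $[-1,1]$, and let $\Theta$ be the $D$-fold tensor power of the result. Then

$$\nu_q(b)=\Theta\big((q-b)/\varepsilon_k\big),\qquad\nu_q(\varnothing)=0,$$

is a probability distribution on the labels. Under it the coordinates of $b$ are independent, the mean is $q$, and $|b-q|_\infty\le2\varepsilon_k$.

**Lemma 5** *There is a procedure of scale $T_k=4^kk^{2D+6}$ that outputs a signed measure $\lambda_k$ on the labels, with $E\lambda_k=\nu_{q_k}$. Whatever the responses, $\lambda_k$ has total mass one and $\|\lambda_k-\nu_{\bar q}\|\le\varepsilon_k$ for a random vector $\bar q$. This vector satisfies $E|\bar q-q_k|^2\le C\varepsilon_k^2$.*

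*Proof* Apply Lemma 2 to the translates of $\Theta$. Use normalized outputs of Lemma 4 as inputs, with $M=C/\varepsilon_k$ and $m=\lceil C'\varepsilon_k^{-D-3}\rceil$. Let $\bar q$ be the average of the first $m$ outputs. There are at most $C\varepsilon_k^{-D}$ labels, so for large $C'$ the errors in Lemma 2(b) sum to at most $\varepsilon_k/2$. Give $\varnothing$ the mass needed to make the total one. This mass has mean zero and modulus at most $\varepsilon_k/2$. ∎

#### 3.3.4 Combining the Levels

We decode an arbitrary sequence of labels $b_{k_0},b_{k_0+1},\dots$ as follows, resolving ambiguities by any fixed convention. Let $A_{k_0}$ be the projection onto $\Delta_2$ of the position in $b_{k_0}$. If $b_{k_0}=\varnothing$, put $A_{k_0}=x^\circ$ and stop. For $k>k_0$:

1. If $b_k=\varnothing$, stop.
2. The arguments of the phases in $b_k$ specify a point modulo $Qw_k\mathbb Z^d$. Take the representative nearest to $A_{k-1}$, and let $A_k$ be its projection onto $\Delta_2$.
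3. The window $A_k+w_k[-Q/2,Q/2)^d$ contains one lattice point from each residue class. Place the table of $b_k$ on these points. Let $\tilde c_k$ be the orthogonal projection of the result onto the null measures on these points.
4. If $\|\sum_{k_0<j\le k}\tilde c_j\|>C_0+1$, stop.

On stopping at level $k$, set $\tilde c_j=0$ for all $j\ge k$.

Call a signed measure on the labels of level $k$ *legal* if it has mass one and norm at most $1+\varepsilon_k$. The outputs of Lemma 5 are legal, and so is $\delta_\varnothing$. For a legal sequence $(\lambda_k)$ define

$$\bar A=\int A_{k_0}\,d\lambda_{k_0},\qquad\mu_k=\int\tilde c_k\;d\lambda_{k_0}\cdots d\lambda_k,\qquad V=\bar A+\sum_{k>k_0}\mu_k(G).$$

We call $V$ the *value* of the sequence.

**Lemma 6** *For sufficiently large $k_0$, the following hold.*

*(a) Every legal sequence has $|\mu_k(G)|\le Cw_k^\alpha$, $\|\sum_{k_0<k\le K}\mu_k\|\le C$ for all $K$, and $V\in\Delta_3$.*

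*(b) If the $\lambda_k$ are independent outputs of Lemma 5, then $EV=x^*$ and $E|V-x^*|^2\le C4^{-k_0}$.*

*Proof* (a) We have $\prod_k(1+\varepsilon_k)\le C$ and $\|\tilde c_k\|\le C$, so (4) gives the first bound. Because every $\lambda_k$ has mass one, $\sum_{k\le K}\mu_k$ is the integral of $\sum_{k\le K}\tilde c_k$ against a single product measure. Step 4 then gives the second bound. Finally, $\bar A$ is within $C\varepsilon_{k_0}$ of the convex set $\Delta_2$, and $|V-\bar A|\le Cw_{k_0}^\alpha$.

(b) By independence and Lemma 5, $E\mu_k$ is the mean of $\tilde c_k$ when the labels are drawn independently from the distributions $\nu_{q_j}$. We show by induction that for such labels the decoding never stops and $|A_k-X_k|_\infty\le w_k$.

This is clear for $k=k_0$, where also $EA_{k_0}=X_{k_0}$. At a later level the phases determine $X_k$ modulo $Qw_k$ with error at most $C\varepsilon_kw_k\le w_k$. The representative near $X_k$ is within $6w_k<Qw_k/2$ of $A_{k-1}$ in each coordinate. It is therefore chosen, and it lies in $\Delta_2$. The window then contains the support of $c_k$. Since $c_k$ is null, $\|\tilde c_k-c_k\|\le C\varepsilon_k$. Lemma 3 and the inequality $C\sum\varepsilon_k\le1$ show that Step 4 does not stop.

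The table of $b_k$ is independent of $A_k$, and its mean is the table of $c_k$. Step 3 is linear in the table, so $E\mu_k=c_k$. Lemma 3 now gives $EV=x^*$. The last claim follows from $|\bar A-X_{k_0}|\le|\bar q-q_{k_0}|+C\varepsilon_{k_0}$ and the bound on $|V-\bar A|$. ∎

#### 3.3.5 The Automaton

*The output procedure.* Suppose that we are given a legal sequence with $\lambda_k=\delta_\varnothing$ for all large $k$. Then $\mu=\sum_k\mu_k$ is a finite sum. Choose an atom $x$ of $\mu$ with probability $|\mu(\{x\})|/\|\mu\|$, play $x$, and form

$$\bar A+\|\mu\|\,\frac{\mu(\{x\})}{|\mu(\{x\})|}\,\xi .$$

If $\mu=0$, play $x^\circ$ and use $\bar A$. This vector has mean $V$ and is bounded by a constant $M\geq 1$.

Let $F(y)$ be $y-x^\circ$ times a smooth cutoff with values in $[0,1]$, equal to one on $\Delta_3$ and supported in $\Delta_4$. Then $x^\circ+F$ takes values in $\Delta_4$. Apply Lemma 2 to independent copies of the vector above, divided by $M$, with a large constant $m=T_0$. The result $Z=x^\circ+F^\sharp$ satisfies

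$$Z\in\Delta_5\text{ always},\qquad EZ=V,\qquad E\big[|Z-V|^2\mid\text{seed}\big]\le C/T_0. \tag{6}$$

We call this procedure $0$. For $k\ge k_0$, procedure $k$ is that of Lemma 5.

*Threads.* A seed of procedure $k$ has *class* $i$ if $i\ge0$ is the least integer with $N\le2^iT_k$. The probabilities of the classes satisfy $\pi_{k,i}=O(2^{-ij})$ for each fixed $j$, uniformly in $k$.

For each class of positive probability, a *thread* $(k,i)$ repeatedly runs procedure $k$ with its seed conditioned on that class. It pads every run to exactly $2^iT_k$ rounds by playing $x^\circ$, and keeps its last completed result in a *register*. A blank register holds $\delta_\varnothing$, or $x^\circ$ if $k=0$.

To *read* procedure $k$, draw $i$ with probability $\pi_{k,i}$ and take the content of register $(k,i)$. Each run of procedure $0$ begins by reading all the levels independently, and it keeps that sequence for the whole run.

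A state consists of legal register contents (points of $\Delta_5$ for $k=0$) and partial runs, with all but finitely many threads blank.

*One round.* Fix $0<\rho\le1/(10L)$.

- With probability $\rho$, choose a thread $(k,i)$ with probability proportional to $(k+1)^{-2}2^{-i}$, and advance it by one round.
- Otherwise, read procedure $0$ to obtain $Z$, and play $(Z-\rho\,\bar x(z))/(1-\rho)$.

Here $\bar x(z)$ is the mean allocation that the first alternative would play in the current state $z$. It does not depend on the environment. The second alternative is feasible because $Z\in\Delta_5$. By construction,

$$E[x(t)\mid z(t)]=\sum_i\pi_{0,i}Z_i(t), \tag{7}$$

where $Z_i(t)$ is the content of register $(0,i)$.

### 3.4 The Formal Analysis of UMLA

**Theorem 1** *Let $n\ge2$, $\alpha>1$ and $L\ge4n$. There is a constant $B$ such that, for every $\sigma>0$, the parameters of the UMLA can be fixed so that*

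$$\mathcal E(t)=O\big(t^{-\alpha/2}(\ln t)^B\big),\qquad\limsup_{t\to\infty}\ \sup_{p\in\mathcal P,\,z}E^p_z|x(t)-x^*|^2\le\sigma^2 .$$

*Proof* The proof has four parts. Constants in $O(\cdot)$ may depend on $k_0$, $T_0$ and $\rho$, but not on $p$ or the initial state.

**Part 1 Refresh times.** In $\lfloor t/2\rfloor$ consecutive rounds, thread $(k,i)$ is served a binomial number of times, with mean at least a constant times $t(k+1)^{-2}2^{-i}$. If it is served $2^{i+1}T_k$ times, it performs an entire run within that interval. The probability that it fails to do so is

$$O\Big(\big((k+1)^24^iT_k/t\big)^\alpha\Big). \tag{8}$$

This follows from Chernoff's bound when the mean exceeds $2^{i+2}T_k$, and it is trivial otherwise. Averaging over $\pi_{k,i}$ removes the factor $4^i$.

**Part 2 The value of a reading.** Fix the initial state and condition on the *schedule*, that is, on which thread is served in each round. Runs have fixed lengths, so their starting and finishing times are now deterministic. Threads with $k\ge k_0$ use only their own observations. Their runs begun at or after time $0$ are therefore independent and have the prescribed laws.

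Call such a thread *stale* if it performs no entire run in the first $\lfloor t/2\rfloor$ rounds. Consider a reading of the levels at a later time determined by the schedule, and let $V$ be its value. Replace the content of each stale register by an independent run of its class, and let $V^\infty$ be the value of the same reading after this replacement.

The sequence defining $V^\infty$ has the law in Lemma 6(b), whatever the schedule. If $k$ is the first level at which a stale register is read, the two sequences agree below level $k$. Lemma 6(a) then gives $|V-V^\infty|=O(w_k^\alpha)$. By (8),

$$E|V-V^\infty|=O\Big(\sum_k2^{-\alpha k}\min\big\{1,(4^kk^{2D+8}/t)^\alpha\big\}\Big)=O\big(t^{-\alpha/2}(\ln t)^B\big), \tag{9}$$

with $B=\alpha(D+4)$. For the last step, split the sum where $4^kk^{2D+8}$ crosses $t$. The terms decrease geometrically on both sides.

**Part 3 The mean allocation.** Different output threads read the levels at different times, so we treat them separately. By Lemma 2(a), the mean result of a class-$i$ run of procedure $0$ depends on its sequence only through $V$. Call this mean $\Gamma_i(V)$.

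The result is bounded, and it is affine in each of at most $2^iT_0$ inputs from the unit ball. Hence $\Gamma_i$ is Lipschitz with constant $O(2^i)$. By (6), $\sum_i\pi_{0,i}\Gamma_i(V)=V$ on $\Delta_3$.

Except on an event of probability $O((4^i/t)^\alpha)$, which depends only on the schedule, $Z_i(t)$ comes from a run begun after the first $\lfloor t/2\rfloor$ rounds. Part 2 therefore gives

$$\big|EZ_i(t)-E\Gamma_i(V^\infty)\big|=O\big((4^i/t)^\alpha+2^it^{-\alpha/2}(\ln t)^B\big).$$

Multiply by $\pi_{0,i}$ and sum over $i$. Since $\sum_i\pi_{0,i}E\Gamma_i(V^\infty)=EV^\infty=x^*$, the first claim follows from (7).

**Part 4 The mean squared error.** With probability $1-\rho$, the allocation is within $C\rho$ of the output that was read. By (6), (8), (9) and Lemma 6(b), the upper limit in the theorem is at most $C(\rho+1/T_0+4^{-k_0})$. Choose $k_0$ and $T_0$ large and $\rho$ small. ∎

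Because the bound holds from every state, it also holds $t$ rounds after an unannounced switch to any $p\in\mathcal P$, whatever happened before the switch.

## 4 A Lower Bound for All Automata

### 4.1 Problem Specification

For a function $\psi$ on $\mathbb R$, consider the environment

$$p_i(u)=\frac12-\frac14\Big(u-\frac1n\Big)+\kappa\,\psi\Big(u-\frac1n\Big)1\{i=1\},\qquad\kappa=\frac n{4(n-1)}.$$

If the $C^\alpha$ norm of $\psi$ is below a small constant, this environment belongs to $\mathcal P$ and takes values in $[1/8,7/8]$. We then call $\psi$ *admissible*. Equating the marginal values gives $x_1^*=1/n+y(\psi)$, where $y(\psi)$ is the unique solution of $y=\psi(y)$.

Write $Y(t)=x_1(t)-1/n$, and let $E^\psi$ denote expectation in this environment. Over $\ell$ rounds, its likelihood ratio with respect to $\psi=0$ is

$$\prod_{u<\ell}\big(1+\psi(Y(u))\,\eta_u\big),\qquad\eta_u=\kappa\,1\{I(u)=1\}\frac{v(u)-\bar p_u}{\bar p_u(1-\bar p_u)}, \tag{10}$$

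where $\bar p_u=1/2-Y(u)/4$. The $\eta_u$ are bounded. Under $\psi=0$ they have mean zero given the past and the current allocation.

### 4.2 The Influence of Recent Responses

For a power of two $\ell$ and a state $z$, define a linear functional on bounded measurable functions by

$$J_z(h)=E_z^0\Big[Y(\ell)\sum_{u<\ell}h(Y(u))\,\eta_u\Big].$$

The next lemma shows that if an automaton forgets polynomially faster than $t^{-1/2}$, then its total sensitivity is bounded and almost all of it comes from recent responses.

**Lemma 7** *Suppose that $\sqrt j\,\mathcal E(j)=O(j^{-\delta})$ for some $\delta>0$. Then the following hold, with constants independent of $\ell$.*

*(a) $|J_z(h)|\le C\sup|h|$ for every state $z$ and every bounded measurable $h$.*

*(b) Let $|h|\le2$, and let $s,\varepsilon>0$ be constants with $\ell(s+\varepsilon)\le1$. Suppose that $s$ and $s+\varepsilon h$ are admissible. For every initial distribution and every power of two $t\ge\ell$,*

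$$E^{s+\varepsilon h}Y(t)-E^sY(t)=\varepsilon\Big[E^sJ_{z(t-\ell)}(h)+O\big(\ell^{-\delta}+\ell^2(s+\varepsilon)\big)\Big].$$

*Proof* (a) The term $u=\ell-1$ contributes at most $C\sup|h|$. For $j=1,2,4,\dots,\ell/2$, group the terms with $j\le\ell-1-u<2j$. Their sum has $L^2$ norm at most $C\sqrt j\sup|h|$, and it is determined before round $\ell-j$. The conditional mean of $Y(\ell)$ at that time has modulus at most $\mathcal E(j)$, because $y(0)=0$. The group thus contributes at most $Cj^{-\delta}\sup|h|$. These bounds are summable over the powers of two.

(b) Let $W(j)$ be the mean of $Y(t)$ when environment $s$ acts in the first $t-j$ rounds and environment $s+\varepsilon h$ acts in the next $j$.

The experiments defining $W(j)$ and $W(2j)$ differ in only $j$ rounds. The relative entropy between their histories is at most $C\varepsilon^2j$. By Pinsker's inequality, the two laws of $z(t-j)$ differ by at most $C\varepsilon\sqrt j$ in total variation. Given $z(t-j)$, the mean of $Y(t)$ is the same in both experiments, and it is within $\mathcal E(j)$ of the constant $y(s+\varepsilon h)$. Hence $|W(2j)-W(j)|\le C\varepsilon j^{-\delta}$, and so

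$$|W(t)-W(\ell)|\le C\varepsilon\ell^{-\delta}.$$

To evaluate $W(\ell)-W(0)$, condition on $z(t-\ell)$ and use (10). The two likelihood ratios differ by $\varepsilon\sum_uh(Y(u))\eta_u$, plus products of two or more factors of which at least one contains $\varepsilon$. These products total at most $C\varepsilon\ell^2(s+\varepsilon)$. ∎

### 4.3 Main theorem

We show that each dyadic distance from the optimum requires its own share of the bounded sensitivity in Lemma 7(a). If the automaton forgets too quickly, these shares add up to more than is available.

**Theorem 2** *Let $n\ge2$, $\alpha>1$, $L\ge4n$ and $\beta<\alpha-1$. Every automaton satisfies*

$$\limsup_{t\to\infty}\frac{t^{\alpha/2}\,\mathcal E(t)}{(\ln t)^\beta}=\infty .$$

*Proof* We may take $\beta\ge0$. Suppose that $\mathcal E(t)=O(t^{-\alpha/2}(\ln t)^\beta)$. Then Lemma 7 applies with $\delta=(\alpha-1)/4$. Constants below do not depend on the large integer $K$, and $o(\cdot)$ refers to $K\to\infty$, uniformly over $K<k\le2K$.

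**Part 1 The environments.** Fix a smooth $H$, supported in $[-2,2]$, with $|H(u)|\le|u|$ everywhere and $H(u)=u$ on $[-1,1]$. Put

$$\gamma=\frac{\ln K}K,\qquad h_k(u)=H(2^ku),\qquad s_k=\gamma2^{-k},\qquad\varepsilon_k=c_12^{-\alpha k}.$$

For a small constant $c_1$ and large $K$, both $s_k$ and $s_k+\varepsilon_kh_k$ are admissible. Their optima satisfy

$$y(s_k)=s_k,\qquad y(s_k+\varepsilon_kh_k)=\frac{s_k}{1-2^k\varepsilon_k}\ge s_k+\gamma\varepsilon_k. \tag{11}$$

Moreover, $\sum_k|h_k(u)|\le4$ for every $u$.

Let $\ell$ be the least power of two with $\ell^\delta\ge K$. Let $t_k$ be the largest power of two not exceeding $(s_k\ln K)^{-2}$. For large $K$ we have $t_k\ge\ell$ and $\ell^{-\delta}+\ell^2(s_k+\varepsilon_k)=o(\gamma)$. Since $\ln t_k=O(K)$ and $\beta<\alpha-1$,

$$\frac{\mathcal E(t_k)}{\varepsilon_k}\le C(\gamma\ln K)^\alpha K^\beta=C\gamma\,(\ln K)^{2\alpha-1}K^{\beta-(\alpha-1)}=o(\gamma). \tag{12}$$

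**Part 2 The sensitivity at one scale.** By (11), (12) and Lemma 7(b), every initial distribution gives

$$E^{s_k}J_{z(t_k-\ell)}(h_k)\ge(1-o(1))\gamma .$$

We transfer this bound to the environment $\psi=0$. Let $R$ be the likelihood ratio of $s_k$ with respect to $0$ over $t_k-\ell$ rounds. Under $s_k$, the increments of $\ln R$ are bounded by $Cs_k$ and have conditional means at most $Cs_k^2$. Since $t_ks_k^2\le(\ln K)^{-2}$, Azuma's inequality gives

$$P^{s_k}(R>e)\le\exp(-c\ln^2K)=o(\gamma).$$

A bounded function $f\ge0$ of the history satisfies $E^{s_k}f\le eE^0f+P^{s_k}(R>e)\sup f$. Take $f=|J_{z(t_k-\ell)}(h_k)|$, which is bounded by Lemma 7(a). For large $K$ and every initial distribution, we obtain

$$E^0\big|J_{z(t_k-\ell)}(h_k)\big|\ge\gamma/3. \tag{13}$$

**Part 3 Adding the scales.** Run the automaton in environment $0$ from any state, and let $T=\max_kt_k$. Apply (13) with the law of $z(T-t_k)$ as the initial distribution. All $K$ inequalities now concern the same random state $z(T-\ell)$, so

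$$E^0\sum_{K<k\le2K}\big|J_{z(T-\ell)}(h_k)\big|\ge\frac{K\gamma}3=\frac{\ln K}3 .$$

For each fixed $z$, however, a suitable choice of signs and Lemma 7(a) give

$$\sum_k|J_z(h_k)|=J_z\Big(\sum_k\pm h_k\Big)\le4C .$$

This is a contradiction for large $K$. ∎

In particular, suppose that an automaton's mean allocation converges geometrically fast to a limit depending only on $p$, uniformly over states and over $\mathcal P$. Then that limit differs from $x^*$ in some environment.

## 5 Conclusions and Further Work

For smooth curves with slopes bounded away from zero and an optimum bounded away from the boundary, the limiting optimality in [15] can be strengthened to exact optimality of the mean. One fixed automaton achieves this from every state. The best polynomial rate is $t^{-\alpha/2}$, and it must be accompanied by a logarithmic factor. For $\alpha=2$, the rate $(\ln t)^B/t$ is attainable, while $(\ln t)^\beta/t$ is not attainable for any $\beta<1$.

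We have not determined the exact power of the logarithm. Our $B$ depends on $n$ and $\alpha$ and has not been optimized. The UMLA is an existence result, with large constants and unbounded memory, and it would be useful to find a practical scheme with the same guarantee. The Lipschitz case $\alpha=1$, where the summability used in Lemmas 3 and 7 fails, also remains open.
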